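\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\def\R{{\mathbb R}}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\ps}{\smallbreak}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\del}{\partial}
\newcommand{\dom}{{\rm dom}\kern.15em}
\newcommand{\dist}{{\rm dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ld}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}

\begin{document}

\begin{center}
{\large\bf\sc A Necessary and Sufficient Minty Test for Local Optimality\\
of Definable Lower Semicontinuous Functions}
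\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
The Minty inequality $\la y^*,y-\xb\ra\ge0$ for subgradients $y^*\in\del f(y)$
is sufficient for $\xb$ to minimize $f$, but it is not necessary, even for polynomials.
Let $f$ be lower semicontinuous on $\R^n$ and definable in an arbitrary o-minimal structure.
We prove that $\xb\in\dom f$ is a local minimizer if and only if some continuous
strongly monotone operator $A$ with $A\xb=0$ satisfies $\la y^*,Ay\ra\ge0$ for all
Clarke subgradients $y^*$ at all $y$ with $(y,f(y))$ near $(\xb,f(\xb))$.
The operator cannot always be Lipschitz.
The proof rests on a finiteness principle for monotone selections of convex-valued mappings.
It also shows that every closed definable set is invariant, near each of its points,
under a semigroup of strict contractions fixing that point.

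\medbreak\noindent
\textbf{Keywords:} subdifferential, Minty variational inequality, optimality criterion,
monotone operator, finiteness principle, o-minimal structure.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:} 49J52, 47H05, 03C64, 54C65.

\section{Introduction}

A Minty variational inequality certifies optimality from first-order information alone.
Jules and Lassonde \cite{JL14} proved this in great generality:
{\it if $f$ is lower semicontinuous on a Banach space, $U$ is an open convex
neighbourhood of $\xb$, and $\la y^*,y-\xb\ra\ge0$ for all $y\in U$ and $y^*\in\del f(y)$,
then $\xb$ minimizes $f$ on $U$.}
The inequality forces $f$ to increase along rays from $\xb$ (see \cite{Las13}), so it misses
many minimizers. For instance, it fails for $(x_2-x_1^2)^2+x_1^6$ on the
parabola $x_2=3x_1^2/2$, arbitrarily near the strict minimizer $0$.
The necessary and sufficient test of \cite{JL14} deals with this by comparing
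$f(y)$ with $f(\xb)$ wherever the inequality fails.

Our aim is to make the inequality itself necessary, by replacing $y\mapsto y-\xb$ with
another strongly monotone operator. We prove (Theorem \ref{main}):
{\it let $f$ be lower semicontinuous on $\R^n$ and definable in an o-minimal structure.
Then $\xb\in\dom f$ is a local minimizer if and only if there is a continuous strongly monotone
$A$, defined near $\xb$ and vanishing at $\xb$, such that $\la y^*,Ay\ra\ge0$ for all
Clarke subgradients $y^*$ at all $y$ with $(y,f(y))$ near $(\xb,f(\xb))$.}
The minimizer need not be strict or isolated.
Monotonicity preserves the geometry of the original test: the homotheties centred at $\xb$
are replaced by a semigroup of strict contractions along which $f$ does not increase
(Corollary \ref{semigroup}).

We proceed in three stages. First, we show that a mapping with closed convex values has a
selection which is monotone up to a controlled error, provided it has almost homothetic selections
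on all configurations of $k(n)$ points and scales (Theorem \ref{finite}).
Next, we deduce that definable closed convex conditions satisfied by the velocities of all definable
arcs are satisfied by one strongly monotone operator (Theorem \ref{transfer}).
The test follows, because a definable function is eventually monotone along a definable arc.

The closest earlier idea comes from mechanics. To prove instability of equilibria,
Palamodov \cite{Pal95} sought vector fields with positive definite derivative along which an
analytic potential has a derivative of prescribed sign, using resolution of singularities.
See \cite{Bur21,BP22,Yua26} for the status of that construction, and \cite{LD26} for a
recent solution of the instability problem.
Lipschitz contractions of subanalytic germs, with unspecified constants, were constructed by
Valette \cite{Val21}. A different characterization of semialgebraic local minimizers, by
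tangency varieties, is due to Pham \cite{Pha20}.
In a general o-minimal structure, resolution of singularities is not available and
Lipschitz stratifications may fail to exist \cite{NV16}.
Proposition \ref{sharp} shows that a Lipschitz operator $A$ may fail to exist as well.
Our construction uses neither tool.

\section{Monotone Selections of Convex-Valued Mappings}

The space $\R^n$ carries its Euclidean norm $|\cdot|$, and $B(x,r)$ is the open ball.
Let $E\subset\R^n$ be a nonempty set of diameter at most $1$.
A \textit{node} is a pair $\al=(x_\al,s_\al)\in E\times{]0,1]}$, that is, a point and a scale. Set
\[
\ell(s):=(1+\log(1/s))^2,\qquad
D(\al,\be):=1+\log\Big(1+\frac{e_{\al\be}}{\min(s_\al,s_\be)}\Big),
\]
where $e_{\al\be}:=|x_\al-x_\be|+|s_\al-s_\be|$. The function $D$ satisfies the triangle
inequality, because
$1+e_{\al\ga}/s_\al\le(1+e_{\al\be}/s_\al)(1+e_{\be\ga}/s_\be)$. Moreover,
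\begin{equation}\label{dich}
|x_\al-x_\be|\le s_\al^{3/4}\qquad\mbox{or}\qquad \ell(s_\al)\le16D(\al,\be)^2.
\end{equation}
We use without mention that $s^{1/4}\ell(s)^2$ is bounded on $]0,1]$.

Let $S$ be a finite set of nodes, $M>0$ and $u\in\R^n$. An \textit{$M$-pattern on $S$ centred at $u$}
is a family of vectors $w_\al\in\R^n$ and \textit{rates} $\ld_\al\in\R$ such that, for all $\al,\be\in S$,
\begin{itemize}
\item[(P1)] $|w_\al-u|\le M$ and $-M\le\ld_\al\le M\ell(s_\al)$;
\item[(P2)] $|w_\be-w_\al-\ld_\al(x_\be-x_\al)|\le M(s_\al+|x_\be-x_\al|^2/s_\al)$;
\item[(P3)] $|\ld_\be-\ld_\al|\le MD(\al,\be)^2$;
\item[(P4)] $\ld_\be\ge\ld_\al-M$ whenever $\max(s_\be,|x_\be-x_\al|)\le s_\al$.
\end{itemize}
Thus $w$ resembles a homothety at each scale, with a ratio that may grow without bound as the scale
decreases. The pattern is \textit{feasible} for $F:E\rightrightarrows\R^n$ if
$w_\al\in F(x_\al)$ for all $\al\in S$.
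Throughout, $C$ denotes constants depending only on $n$.

\begin{lemma}\label{mix}
Let $(w^b,\ld^b)$, $0\le b\le n$, be $M$-patterns on $S$ centred at $0$, and let
$\theta_b:E\to[0,1]$ be $C$-Lipschitz functions with sum $1$. Then
$\big(\sum_b\theta_b(x_\al)w^b_\al,\ \sum_b\theta_b(x_\al)\ld^b_\al\big)_{\al\in S}$
is a $CM$-pattern centred at $0$.
\end{lemma}
\proof
Condition (P1) is clear. Let $t=|x_\al-x_\be|$. The variation of the weights adds at most
$CMt\le CM(s_\al+t^2/s_\al)$ in (P2), and at most $CMt\ell(s_\al)$ in (P3) and (P4).
The latter is at most $CM$ if $t\le s_\al^{3/4}$, which covers (P4).
Otherwise it is at most $CMD(\al,\be)^2$ by (\ref{dich}).
\cqfd

\begin{theorem}\label{finite}
There are constants $k$ and $C$, depending only on $n$, with the following property.
Let $F:E\rightrightarrows\R^n$ have closed convex values, and suppose that every set of at most
$k$ nodes carries a feasible $M$-pattern centred at $0$. Then $F$ has a selection $v$ such that,
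for all $x,y\in E$,
\begin{equation}\label{sel}
\begin{gathered}
|v(x)|\le CM,\qquad |v(x)-v(y)|\le CM|x-y|^{1/2},\\
\la v(x)-v(y),x-y\ra\ge-CM|x-y|^2.
\end{gathered}
\end{equation}
\end{theorem}
\proof
We prove the following by descending induction on $j$. The case $j=0$ is the theorem.
\ps
$(H_j)$ {\it There are $k_j$ and $R_j$, depending only on $n$ and $j$, such that the conclusion holds
whenever some $j$-dimensional subspace $V$ has this property: for each $u\in V$ with $|u|\le R_jM$,
every set of at most $k_j$ nodes carries a feasible $M$-pattern centred at $u$.}
\ps
For $j=n$, take $k_n=1$ and $R_n=2$. Each $F(x)$ is within distance $M$ of every $u$ with $|u|\le2M$.
Hence $0\in F(x)$ by separation, and $v=0$ works.

Let $j<n$ and assume $(H_{j+1})$. By homogeneity, let $M=1$. Put $m=k_{j+1}+1$ and $k_j=(2n+3)m+2$.
We shall fix a large number $T$, and then a much larger $R=R_j$.
In Steps 1--5 the constants $C$ are independent of $T$ and $R$. The constants $K$ may depend on
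$n$, $T$ and the constants in $(H_{j+1})$, but not on $R$.

Let $P$ be the orthogonal projector onto $V$. Let $u^0,\dots,u^j$ be the vertices of a regular simplex
in $V$ with centre $0$ and $|u^a|=R/2$ (if $j=0$, let $u^0=0$). Its barycentric coordinates $\mu_a$
are $(C/R)$-Lipschitz on $V$, and $\mu_a(0)\ge1/n$.
A \textit{solution on $S$} is a feasible $1$-pattern on $S$ centred at some $u\in V$ with $|u|\le R$.
The solutions on $S$ form a compact convex set. A pair $(w,\ld)$ is \textit{admissible at $\al$} if,
for every set $S$ of at most $m$ nodes, it is the value at $\al$ of a solution on $S\cup\{\al\}$.

\ps\textit{Step 1: choice of rates.}
Fix $a$ and two nodes $\al,\be$. We claim that there are admissible pairs $(w,\ld)$ at $\al$ and
$(w',\ld')$ at $\be$ with
\begin{equation}\label{pair}
Pw=Pw'=u^a,\qquad|\ld-\ld'|\le CD(\al,\be)^2.
\end{equation}
Let $S$ have at most $(2n+3)m$ nodes. Take feasible $1$-patterns $(\hat w^b,\hat\ld^b)$ on
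$S\cup\{\al,\be\}$ centred at $2u^b$, $0\le b\le j$. For large $R$, the point $u^a$ is a convex
combination of the points $P\hat w^b_\al$, with weights that are $C$-Lipschitz functions of these points.
Combining the patterns with these weights gives a solution whose value $(w,\ld)$ at $\al$ has $Pw=u^a$.
The weights obtained at $\be$ give a second solution, with value $(w',\ld')$ at $\be$. By (P1) and (P3),
\[
|\ld-\ld'|\le D(\al,\be)^2+C\ell(s_\al)\max_b|\hat w^b_\al-\hat w^b_\be|.
\]
The maximum is at most $2$. If $|x_\al-x_\be|\le s_\al^{3/4}$, it is at most $Cs_\al^{1/2}$ by (P1) and (P2).
So (\ref{dich}) gives (\ref{pair}) for these two solutions.

Now attach to each $S$ with at most $m$ nodes the set of $(w,\ld,w',\ld')\in\R^{2n+2}$ satisfying
(\ref{pair}) whose two halves extend to solutions on $S\cup\{\al\}$ and $S\cup\{\be\}$ respectively.
These sets are compact and convex, and we have shown that any $2n+3$ of them meet.
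Helly's theorem proves the claim.

Let $J(\al)$ be the compact interval of the numbers $\sqrt{2+\ld}$, where $(w,\ld)$ is admissible at $\al$
and $Pw=u^a$. By (\ref{pair}), $\dist(J(\al),J(\be))\le d(\al,\be)$, where $d$ is the metric equal to $CD$
off the diagonal. Hence $\al\mapsto\inf_\be(\max J(\be)+d(\al,\be))$ is a selection of $J$ which is
$1$-Lipschitz for $d$. Choose corresponding admissible pairs $(w^a_\al,\ld^a_\al)$ with $Pw^a_\al=u^a$,
and set $\nu_\al:=\max_a\sqrt{2+\ld^a_\al}$. Then $\nu_\al\ge1$ and
\[
|\ld^a_\al|\le\nu_\al^2\le3\ell(s_\al),\quad|\nu_\al-\nu_\be|\le CD(\al,\be),\quad
|\ld^a_\al-\ld^a_\be|\le C\nu_\al D(\al,\be)^2.
\]
Write $\be\prec\al$ if $s_\be+|x_\be-x_\al|\le100s_\al$. In that case $D(\al,\be)^2\le Cs_\al/s_\be$, so
\begin{equation}\label{rates}
\big(\nu_\be+|\ld^a_\al-\ld^a_\be|\big)s_\be\le C\nu_\al s_\al\qquad(\be\prec\al).
\end{equation}

For $u\in V$, let $w_\al(u):=\sum_a\mu_a(u)w^a_\al$ and $\ld_\al(u):=\sum_a\mu_a(u)\ld^a_\al$.
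We have $Pw_\al(u)=u$ and $|w^a_\al-u^a|\le1$. So the affine subspace $\Pi_\al:=w_\al(V)$ is a graph over $V$
of slope at most $C/R$, and $\dist(0,\Pi_\al)\le1$.
Let $V_\al$ be its direction space. Let $P_\al$, $N_\al$ and $\pi_\al$ be the orthogonal projections onto
$V_\al$, $V_\al^\perp$ and $\Pi_\al$. For large $R$,
\begin{gather}
|z|\le2(|Pz|+|N_\al z|)\qquad(z\in\R^n),\label{transv}\\
\|P_\al-P_\be\|+\frac{\dist(y,\Pi_\be)}{1+|y|}\le C\max_a|w^a_\al-w^a_\be|\qquad(y\in\Pi_\al).\label{planes}
\end{gather}

\ps\textit{Step 2: rigid nodes.}
Set $g^a_{\al\be}:=w^a_\al+\ld^a_\al(x_\be-x_\al)-w^a_\be$. Call $\be$ \textit{rigid} if
\[
|N_\be g^a_{\al\be}|\le T\nu_\al s_\al\quad\mbox{for all $a$ and all $\al$ with }\be\prec\al.
\]
If $s_\be=1$ and $\be\prec\al$, then $s_\al\ge1/100$ and $|g^a_{\al\be}|\le C$. So all nodes of scale $1$
are rigid when $T$ is large. The function
\[
\rho(x):=\inf\{s_\be+|x-x_\be|:\be\mbox{ rigid}\}
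\]
is therefore $1$-Lipschitz from $E$ to $[0,1]$. Call $\al$ \textit{high} if $\rho(x_\al)\le4s_\al$.

If $\be$ is rigid and $\be\prec\al$, then (\ref{transv}) and $P(w^a_\al-w^a_\be)=0$ give
\begin{equation}\label{rigid}
|w^a_\al-w^a_\be|\le2T\nu_\al s_\al+200\nu_\al^2s_\al\le Ks_\al^{3/4}.
\end{equation}
Write $\ga\ll\al$ if both nodes are high and $s_\ga+|x_\ga-x_\al|\le20s_\al$. We claim that
\begin{equation}\label{high}
|w^a_\al-w^a_\ga|\le Ks_\al^{3/4},\qquad|N_\al g^a_{\al\ga}|\le K\nu_\al s_\al\qquad(\ga\ll\al).
\end{equation}
Take a rigid $\be$ with $s_\be+|x_\be-x_\ga|\le5s_\ga$. Then $\be\prec\ga$ and $\be\prec\al$, so
(\ref{rigid}) gives the first inequality, and hence $|g^a_{\al\ga}|\le Ks_\al^{3/4}$. The identity
\[
g^a_{\al\ga}=g^a_{\al\be}-g^a_{\ga\be}+(\ld^a_\al-\ld^a_\ga)(x_\ga-x_\be),
\]
the rigidity of $\be$ and (\ref{rates}) give $|N_\be g^a_{\al\ga}|\le K\nu_\al s_\al$.
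Since $\|N_\al-N_\be\|\le Ks_\al^{3/4}$ by (\ref{planes}) and (\ref{rigid}), the second inequality follows.

For arbitrary high nodes $\al,\be$, let $\sigma=\max(s_\al,s_\be,|x_\al-x_\be|)$.
Then $\al\ll(x_\al,\sigma)$ and $\be\ll(x_\al,\sigma)$, so
\begin{equation}\label{holder}
\|P_\al-P_\be\|\le K\sigma^{3/4},\qquad\dist(y,\Pi_\be)\le K(1+|y|)\sigma^{3/4}\quad(y\in\Pi_\al).
\end{equation}

\ps\textit{Step 3: affine models at high nodes.}
We first construct points $y_\al\in\Pi_\al$, for high $\al$, with $|y_\al|\le K$ and
\begin{equation}\label{base}
|y_\ga-y_\al|\le Ks_\al^{3/4},\qquad|P_\al(y_\ga-y_\al)|\le Ks_\al\qquad(\ga\ll\al).
\end{equation}
For $p\ge0$, let $\delta_p=2^{-p}$ and $E_p=\{x\in E:\rho(x)\le4\delta_p\}$.
Let ${\cal N}_p$ consist of the nodes $(x,\delta_p)$ with $x$ in a fixed maximal $\delta_p$-separated
subset of $E_p$. These nodes are high. Take $(C/\delta_p)$-Lipschitz functions $\theta_\be\ge0$ on $E$,
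$\be\in{\cal N}_p$, vanishing outside $B(x_\be,2\delta_p)$, whose sum is at most $1$ and equals $1$ on $E_p$.
Define mappings on $E$ by $W_0=0$ and
\[
W_{p+1}=W_p+\sum_{\be\in{\cal N}_p}\Delta_\be,\qquad\Delta_\be:=\theta_\be\,(\pi_\be W_p-W_p).
\]
Let $p\ge1$, $\be\in{\cal N}_p$ and $|x-x_\be|\le3\delta_p$. Then $x\in E_{p-1}$, so $W_p(x)$ is a convex
combination of points $\pi_{\be'}W_{p-1}(x)$ with $\be'\in{\cal N}_{p-1}$ and $|x-x_{\be'}|\le4\delta_p$.
By (\ref{holder}),
\[
|\pi_\be W_p(x)-W_p(x)|\le K\delta_p^{3/4}(1+|W_{p-1}(x)|).
\]
For $p=0$ the left side is at most $1$. As $\prod_p(1+K\delta_p^{3/4})$ converges, all the $W_p$ are
bounded by a constant $K$. Hence the left side is at most $K\delta_p^{3/4}$.

We next check that ${\rm Lip}\,W_{p+1}\le{\rm Lip}\,W_p+K\delta_p^{-1/4}$.
For points at distance at most $\delta_p$, this follows from the bound just obtained, because
$y\mapsto y+\sum\theta_\be(x)(\pi_\be y-y)$ is nonexpansive for each fixed $x$.
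For other pairs it follows from $|W_{p+1}-W_p|\le K\delta_p^{3/4}$.
Thus ${\rm Lip}\,W_p\le K\delta_p^{-1/4}$. Consequently, for $\be\in{\cal N}_p$, the mapping $\Delta_\be$
takes values in $V_\be^\perp$, is bounded by $K\delta_p^{3/4}$, and is $K\delta_p^{-1/4}$-Lipschitz.
Let $W=\lim W_p$.

Let $\al$ be high and $|x-x_\al|\le20s_\al$. For each $p$, at most $C$ of the $\Delta_\be$ are nonzero at
$x$ or at $x_\al$. For those, using (\ref{holder}),
\[
|\Delta_\be(x)-\Delta_\be(x_\al)|\le K\min(\delta_p^{3/4},s_\al\delta_p^{-1/4}),\qquad
\|P_\al N_\be\|\le K\max(\delta_p,s_\al)^{3/4}.
\]
Summing over $p$, we get $|W(x)-W(x_\al)|\le Ks_\al^{3/4}$ and
\[
|P_\al(W(x)-W(x_\al))|\le K\sum_{\delta_p\ge s_\al}s_\al\delta_p^{1/2}
+K\sum_{\delta_p<s_\al}s_\al^{3/4}\delta_p^{3/4}\le Ks_\al.
\]
Put $y_\al:=\pi_\al W(x_\al)$. If $s_\al\le\delta_p<2s_\al$, then $x_\al\in E_p$, so $W_{p+1}(x_\al)$ is within
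$Ks_\al^{3/4}$ of $\Pi_\al$ by (\ref{holder}). Therefore $y_\al-W(x_\al)$ is a vector of $V_\al^\perp$ of norm at most
$Ks_\al^{3/4}$. The same holds at $\ga\ll\al$, where $\|P_\al N_\ga\|\le Ks_\al^{3/4}$. This proves (\ref{base}).

For high $\al$, define $u_\al:=Py_\al$, $\kappa_\al:=\ld_\al(u_\al)$ and
\[
L_\al(x):=y_\al+\kappa_\al N_\al(x-x_\al),\qquad Q_\al:=\{z:|P_\al z|\le1,\ |N_\al z|\le\nu_\al\}.
\]
Since $|u_\al|\le K$, we have $\mu_a(u_\al)\ge1/(2n)$ for large $R$. Hence $y_\al=w_\al(u_\al)\in F(x_\al)$ and
\begin{equation}\label{kappa}
\nu_\al^2/(2n)\le2+\kappa_\al\le\nu_\al^2.
\end{equation}
We claim that
\begin{equation}\label{compare}
L_\ga(x)-L_\al(x)\in Ks_\al Q_\al\qquad(\ga\ll\al,\ x\in\R^n,\ |x-x_\ga|\le s_\ga).
\end{equation}
At $x=x_\ga$, the $P_\al$-component is controlled by (\ref{base}). The $N_\al$-component equals
\[
N_\al\big(w_\ga(u_\ga)-w_\ga(u_\al)\big)-\sum_a\mu_a(u_\al)N_\al g^a_{\al\ga}.
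\]
The vector in parentheses lies in $V_\ga$ and has norm at most $Ks_\al^{3/4}$. So the first term has norm at
most $Ks_\al^{3/2}$, and the sum is controlled by (\ref{high}).
The linear part of $L_\ga-L_\al$ is $\kappa_\ga(N_\ga-N_\al)+(\kappa_\ga-\kappa_\al)N_\al$. Here
$s_\ga|\kappa_\ga|\,\|N_\ga-N_\al\|\le Ks_\al$, and by (\ref{rates}) and (\ref{base}),
\[
s_\ga|\kappa_\ga-\kappa_\al|\le s_\ga\max_a|\ld^a_\ga-\ld^a_\al|+Cs_\ga\nu_\al^2|u_\ga-u_\al|\le K\nu_\al s_\al.
\]
This proves (\ref{compare}).

\ps\textit{Step 4: local selections.}
Let $\ga$ be high and not rigid, and write $s=s_\ga$. We show that on
$E_\ga:=\{x\in E:|x-x_\ga|\le s/2\}$ the mapping $F$ has a selection $L_\ga+r_\ga$ with
\begin{equation}\label{local}
\begin{gathered}
|r_\ga(x)|\le Ks,\qquad|r_\ga(x)-r_\ga(y)|\le K|x-y|^{1/2},\\
\la r_\ga(x)-r_\ga(y),x-y\ra\ge-K|x-y|^2.
\end{gathered}
\end{equation}
There are $\al$ and $a$ such that $\ga\prec\al$ and $g:=g^a_{\al\ga}$ satisfies $|N_\ga g|>T\nu_\al s_\al$.
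Put $e=N_\ga g/|N_\ga g|$ and $T_0=T/(200n)$.
Take any $\tau\in[0,T_0]$ and $z\in V_\ga$ with $|z|\le s(T_0+n|\kappa_\ga|)$, and set
\[
t:=\frac{\tau s}{|N_\ga g|}\le\frac{s}{200n\nu_\al s_\al}\le\frac1{2n},\qquad u:=u_\ga+P(z-tP_\ga g).
\]
Since $|Pg|\le100\nu_\al^2s_\al$ and $\nu_\al\le C\ell(s)$, inequality (\ref{transv}) gives $t|g|\le Ks\ell(s)$.
Hence $|u-u_\ga|\le Ks\ell(s)$. For large $R$ we thus have $\mu_b(u)\ge1/(2n)$ for all $b$, and
$|\ld_\ga(u)-\kappa_\ga|\le1$. By the choice of $u$,
\[
w_\ga(u)+tg=y_\ga+z+\tau se.
\]
Let $S$ have at most $k_{j+1}$ nodes. By admissibility, there are solutions $X^b$ on $S\cup\{\ga\}$ with value
$(w^b_\ga,\ld^b_\ga)$ at $\ga$, and a solution $Y$ on $S\cup\{\ga,\al\}$ with value $(w^a_\al,\ld^a_\al)$ at $\al$.
By (P2), (P3) and (\ref{rates}), the vector of $Y$ at $\ga$ is within $Cs_\al$ of $w^a_\ga+g$, and its rate is
within $C\nu_\al s_\al/s$ of $\ld^a_\ga$. The convex combination
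\[
(\tilde w,\tilde\ld):=\sum_b\mu_b(u)X^b+t(Y-X^a)
\]
is therefore a solution on $S\cup\{\ga\}$ with
\begin{equation}\label{free}
|\tilde w_\ga-y_\ga-z-\tau se|\le Cs,\qquad|\tilde\ld_\ga-\kappa_\ga|\le C.
\end{equation}

Now rescale. Write $x'=(x-x_\ga)/s$, let $E'=\{x':x\in E_\ga\}$, and identify a node $(x',\sigma)$ of $E'$
with the node $(x,s\sigma)$ of $E$. If $S$ consists of such nodes, then
\[
w'_\be:=(\tilde w_\be-y_\ga-z-\tau se)/s-\kappa_\ga x'_\be,\qquad\ld'_\be:=\tilde\ld_\be-\kappa_\ga
\]
is a $C$-pattern over $E'$ centred at $0$. Indeed, (P2)--(P4) are invariant under this change, and (P1) follows
from (\ref{free}) and from (P2)--(P4) for the pair $\ga,\be$.

Let $q_0,\dots,q_n$ be the vertices of a regular simplex circumscribed about the unit ball, so that $|q_b|=n$.
Let $\vartheta_b$ be its barycentric coordinates. Given $z'\in V_\ga$ with $|z'|\le T_0$, apply the above to each
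$z=s(z'-\kappa_\ga P_\ga q_b)$, and combine the $n+1$ patterns with the weights $\vartheta_b(x')$.
By Lemma \ref{mix}, we obtain an $M'$-pattern $(w'',\ld'')$ centred at $0$, where $M'$ is independent of $T$ and $R$.
Since $\sum_b\vartheta_b(x')q_b=x'$ and $F$ has convex values,
\[
L_\ga(x_\be)+s(z'+\tau e+w''_\be)\in F(x_\be)\qquad(\be\in S).
\]
Set $F'(x'):=(F(x)-L_\ga(x))/s-T_0e/2$. We have shown that every set of at most $k_{j+1}$ nodes of $E'$ carries an
$M'$-pattern, feasible for $F'$, centred at any prescribed point of $V_\ga\oplus\R e$ of norm at most $T_0/2$.
We fix $T$ so large that $T_0/2\ge R_{j+1}M'$. Then $(H_{j+1})$ gives a selection $v'$ of $F'$, and
$r_\ga(x):=s(v'(x')+T_0e/2)$ satisfies (\ref{local}).

\ps\textit{Step 5: gluing.}
As $\rho$ is $1$-Lipschitz, the Whitney construction gives points $x_i\in\{\rho>0\}$, scales $s_i=\rho(x_i)/2$,
and a partition of unity $(\phi_i)$ on $\{\rho>0\}$ with these properties: $\phi_i$ is $(C/s_i)$-Lipschitz and
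vanishes outside $B(x_i,s_i/4)$, and the balls $B(x_i,s_i/2)$ have overlap at most $C$.
Each node $(x_i,s_i)$ is high, and is not rigid because $s_i<\rho(x_i)$.
Let $v_i=L_i+r_i$ be the selection from Step 4. Define
\[
v=\sum_i\phi_iv_i\ \mbox{ on }\{\rho>0\},\qquad v=W\ \mbox{ on }\{\rho=0\}.
\]
If $\rho(x)=0$, all nodes $(x,s)$ are high and $y_{(x,s)}\to W(x)$ as $s\to0$.
Since $F$ has closed convex values, $v$ is a selection of $F$.

Let $\al$ be high and let $x\in E$ satisfy $|x-x_\al|\le s_\al$. If $|x-x_i|\le s_i/2$, then
$s_i\le2\rho(x)/3\le10s_\al/3$, so $(x_i,s_i)\ll\al$. By (\ref{compare}) and (\ref{local}),
\begin{equation}\label{near}
v_i(x)-L_\al(x)\in Ks_\al Q_\al\ \mbox{ for such $i$},\qquad v(x)-L_\al(x)\in Ks_\al Q_\al.
\end{equation}
When $\rho(x)=0$, the second inclusion comes from (\ref{compare}) with $\ga=(x,s)$ and $s\to0$.
Taking $s_\al=1$ shows that $|v|\le K$.

Let $x\ne y$ in $E$, $h=y-x$, and $\al=(x,\max(|h|,\rho(x)/2))$, which is high. We claim that
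\begin{equation}\label{incr}
v(y)-v(x)=\kappa_\al N_\al h+z+r,\qquad z\in K|h|Q_\al,
\end{equation}
where $r$ is $0$ or a convex combination of increments $r_i(y)-r_i(x)$.
If $|h|\ge\rho(x)/20$, then $s_\al\le10|h|$, and (\ref{near}) gives this with $r=0$.
Otherwise, consider the indices $i$ with $\phi_i(x)+\phi_i(y)>0$. For them
$\rho(x)\le9s_i/4+|h|$, hence $\rho(x)\le3s_i$ and $x,y\in B(x_i,s_i/2)$. There are at most $C$ such indices, and
\[
v(y)-v(x)=\sum_i\phi_i(x)\big(v_i(y)-v_i(x)\big)+\sum_i\big(\phi_i(y)-\phi_i(x)\big)\big(v_i(y)-L_\al(y)\big).
\]
The last sum lies in $K|h|Q_\al$ by (\ref{near}). By (\ref{compare}), so does the increment of each affine mapping
$L_i-L_\al$ from $x$ to $y$. This proves (\ref{incr}).

From (\ref{incr}), (\ref{kappa}) and (\ref{local}),
\[
\la v(y)-v(x),h\ra\ge\frac{\nu_\al^2}{2n}|N_\al h|^2-K\nu_\al|h|\,|N_\al h|-K|h|^2.
\]
Minimizing the right side over the value of $\nu_\al|N_\al h|$ bounds it below by a constant times $-|h|^2$.
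Also $|v(y)-v(x)|\le K\ell(|h|)|h|+K|h|^{1/2}\le K|h|^{1/2}$.
All the requirements on $T$ and $R$ involve only $n$ and $j$, so $(H_j)$ holds.
\cqfd

\noindent{\em Remarks.}
1. Helly's theorem, induction on the number of free directions and Whitney gluing are the ingredients of the
finiteness principles of Fefferman \cite{Fef05}, Fefferman, Israel and Luli \cite{FIL16}, and Fefferman and
Shvartsman \cite{FS18}. We have borrowed that scheme. The summation in Step 3 is modelled on the usual
paraproduct estimate.
\ps
2. Those principles pass from bounded norms on finite sets to a bounded norm globally. Here the rates are unbounded
and only a one-sided bound on the derivative survives. The gluing errors have size $\nu_\al$, and Step 3 places their
unbounded part in directions where the model expands at a rate comparable to $\nu_\al^2$.

\section{A First-Order Characterization of Local Minimizers}

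\textit{Definable} means definable in a fixed o-minimal structure on the real field.
We use the monotonicity theorem, definable choice and $C^1$ cell decomposition \cite{DM96}.
Every o-minimal structure is contained in one that defines the exponential \cite{Spe99}.
We pass to such a structure, so from now on $\exp$ and $\log$ are definable.

\begin{lemma}\label{arc}
Let $z:{]0,1[}\to\R$ be definable. As $t\searrow0$:\ps
{\rm(a)} $tz'(t)=o(1+z(t)^2)$;\ps
{\rm(b)} if $z$ is bounded above, then $\liminf tz'(t)\ge0$.
\end{lemma}
\proof
Let $b=z/(1+|z|)$. The definable function $tb'(t)$ has a limit in $[-\infty,+\infty]$. This limit is $0$,
since $b$ is bounded. This gives (a). For (b), either $z$ is bounded near $0$ and (a) applies, or
$z\to-\infty$ and $z$ is increasing near $0$.
\cqfd

The next theorem passes from arcs to monotone operators. It applies to arbitrary definable closed convex constraints.

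\begin{theorem}\label{transfer}
Let $F_\eta(x)$, for $\eta>0$ and $x\in\R^n\setminus\{0\}$, be a definable family of closed convex subsets of $\R^n$.
Assume that
\[
tx'(t)\in F_{\eta(t)}(x(t))\quad\mbox{for all small }t>0
\]
whenever $x(t)$ and $\eta(t)>0$ are definable, $\eta(t)\to0$, and $|x(t)|/t$ has a finite positive limit.
Let $\eps\in{]0,1[}$. Then, for every small $\eta>0$, there is a continuous $A:B(0,\eta)\to\R^n$ with
$Ax\in F_\eta(x)$ for $x\ne0$ and
\begin{equation}\label{mono}
|Ax-x|\le\eps|x|,\qquad\la Ax-Ay,x-y\ra\ge(1-\eps)|x-y|^2
\end{equation}
for all $x,y\in B(0,\eta)$.
\end{theorem}
\proof
Let $E=\{\xi:1/8\le|\xi|\le1/2\}$ and $F^{\eta,t}(\xi)=F_\eta(t\xi)/t-\xi$. Fix $M>0$.
We claim that $F^{\eta,t}$ satisfies the hypothesis of Theorem \ref{finite} for all small $\eta$ and all
$t\in{]0,4\eta]}$.

Otherwise the definable set of bad values of $\eta$ contains an interval $]0,\eta_0[$.
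Choose definably $t(\eta)$ and $k$ nodes $(\xi_i,s_i)$ carrying no feasible $M$-pattern centred at $0$.
As $t(\eta)$ is positive and tends to $0$, it is continuous and strictly increasing near $0$.
So we may use $t$ as the parameter. Set
\[
w_i=t\xi_i'(t),\qquad\ld_i=ts_i'(t)/s_i(t).
\]
The hypothesis, applied to the arc $t\xi_i(t)$, gives $w_i\in F^{\eta(t),t}(\xi_i)$ for small $t$.
Lemma \ref{arc}, applied to the coordinates of $\xi_i$ and to $\log s_i$, gives (P1).
Applied to $\log(s_l/s_i)$, it gives (P3) and (P4). Finally, $z=(\xi_l-\xi_i)/s_i$ satisfies
\[
s_i\,tz'=w_l-w_i-\ld_i(\xi_l-\xi_i),
\]
so Lemma \ref{arc}(a) gives (P2). For small $t$ we have a feasible $M$-pattern, which is a contradiction.

Fix a small $\eta$. For $p\ge0$, let $t_p=2^{2-p}\eta$ and let $v_p$ be a selection of $F^{\eta,t_p}$
satisfying (\ref{sel}). The functions
\[
\chi_p(x)=\max\big(0,\,1-|p+\log_2(|x|/\eta)|\big),\qquad\chi_p(0)=0,
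\]
are $(C/t_p)$-Lipschitz, vanish outside $t_pE$, and have sum $1$ on $B(0,\eta)\setminus\{0\}$.
Let $b_p(x)=\chi_p(x)t_pv_p(x/t_p)$ on $t_pE$ and $b_p=0$ elsewhere. Put $Ax=x+\sum_pb_p(x)$.
By convexity, $Ax\in F_\eta(x)$ for $x\ne0$. By (\ref{sel}), each $b_p$ is continuous and
\[
|b_p(x)|\le CM|x|,\qquad\la b_p(x)-b_p(y),x-y\ra\ge-CM|x-y|^2
\]
on $\R^n$. At most two of the $b_p$ are nonzero at any point. So $A$ is continuous, and (\ref{mono}) holds
if $M$ was chosen small enough.
\cqfd

As in \cite{JL14}, we consider subdifferentials $\del$ that agree with the usual one on convex functions and obey the
\textit{Separation Principle}: $0\in\del f(y)+\del\varphi(y)$ whenever $f$ is lower semicontinuous,
$\varphi$ is convex and Lipschitz near $y$, and $f+\varphi$ has a finite local minimum at $y$.
We also assume that $\del f$ is contained in the Clarke subdifferential $\del_Cf$.
The limiting and Clarke subdifferentials are examples.

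\begin{theorem}\label{main}
Let $f:\R^n\to\xR$ be lower semicontinuous and definable in some o-minimal structure, let $\xb\in\dom f$,
and let $\del$ be as above. The following are equivalent:\ps
{\rm(a)} $\xb$ is a local minimizer of $f$;\ps
{\rm(b)} there are $\eta>0$ and a continuous strongly monotone $A:B(\xb,\eta)\to\R^n$ with $A\xb=0$ such that
\[
\la y^*,Ay\ra\ge0\quad\mbox{whenever }y\in B(\xb,\eta),\ f(y)<f(\xb)+\eta,\ y^*\in\del f(y).
\]
If {\rm(a)} holds and $\eps\in{]0,1[}$, then $A$ can be chosen with modulus of strong monotonicity $1-\eps$ and with
$|Ay-(y-\xb)|\le\eps|y-\xb|$. If in addition $f(y)-f(\xb)=O(|y-\xb|)$ as $y\to\xb$ in $\dom f$, the inequality
in {\rm(b)} can be strengthened to
\[
\la y^*,Ay\ra\ge(1-\eps)\big(f(y)-f(\xb)\big).
\]
\end{theorem}
\proof
Assume $\xb=0$ and $f(0)=0$. Suppose (a) holds. Let $c=1-\eps$ under the additional hypothesis, and $c=0$ otherwise.
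Partition $\dom f$ into finitely many definable $C^1$ cells on which $f$ is $C^1$.
Let $T_x$ be the tangent space at $x$ of the cell containing $x$, and $df(x)$ the differential of $f$ along that cell. Put
\[
F_\eta(x)=\{w\in T_x:df(x)w\ge cf(x)\}\ \mbox{ if }f(x)<\eta,\qquad F_\eta(x)=\R^n\ \mbox{ otherwise.}
\]
To verify the hypothesis of Theorem \ref{transfer}, we may assume that $g(t):=f(x(t))$ satisfies
$0\le g(t)<\eta(t)$ for small $t$. The arc is eventually $C^1$ and contained in one cell, so $x'(t)\in T_{x(t)}$.
Since $g(t)\to0$, either $g$ vanishes near $0$ or it is positive and increasing there. In both cases $tg'\ge0$.
If $g>0$ and $g(t)=O(t)$, Lemma \ref{arc}(b) applied to $\log(g(t)/t)$ gives $tg'\ge(1-\eps)g$ for small $t$.
Hence Theorem \ref{transfer} provides $\eta$ and $A$. We take $\eta$ so small that $f\ge0$ on $B(0,\eta)$.

Let $|y|<\eta$ and $f(y)<\eta$. A Fr\'echet subgradient $y^*$ at $y$ coincides with $df(y)$ on $T_y$.
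So $\la y^*,Ay\ra\ge cf(y)$, which is trivial for $y=0$.
By continuity of $A$, the inequality extends to the limiting subdifferential $\del_Lf(y)$, and
$\la y^*,Ay\ra\ge0$ holds on the singular subdifferential $\del^\infty f(y)$.
Since $\del_Cf(y)$ is the closed convex hull of $\del_Lf(y)+\del^\infty f(y)$ \cite[Theorem 3.57]{Mor06},
the inequality holds on $\del_Cf(y)$. This proves (b) and the additional assertions.

Conversely, suppose (b) holds and $f(z)<0$ for some $z$ with $|z|<\eta$. Choose $r\in{]}|z|,\eta{[}$ and $\delta>0$ with
$f(z)+\delta|z|<0$. Let $\varphi(y)=\delta|y|+\Lambda\max(0,|y|-|z|)$.
For large $\Lambda$, the minimum of $f+\varphi$ over $\{|y|\le r\}$ is attained at an interior point $y$.
We have $f(y)<0$, so $y\ne0$. The Separation Principle gives $-\tau y\in\del f(y)$ for some $\tau>0$.
Then (b) yields $\la y,Ay\ra\le0$, contrary to strong monotonicity.
\cqfd

The counterpart of increase along rays is the following.

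\begin{cor}\label{semigroup}
Let $f_1,\dots,f_q:\R^n\to\xR$ be lower semicontinuous and definable in the same o-minimal structure, each with a
finite local minimum at $\xb$. For every $\eps\in{]0,1[}$ there are $\eta>0$ and a continuous semigroup
$(\Phi_t)_{t\ge0}$ on $B(\xb,\eta)$, fixing $\xb$, such that
\[
|\Phi_tx-\Phi_ty|\le e^{-(1-\eps)t}|x-y|,
\]
and $f_i(\Phi_tx)\le f_i(x)$ whenever $f_i(x)<f_i(\xb)+\eta$.
In particular, given finitely many closed definable sets containing $\xb$, one such semigroup leaves
their intersections with $B(\xb,\eta)$ invariant.
\end{cor}
\proof
Let $\xb=0$ and $f_i(0)=0$. Apply Theorem \ref{transfer} to the intersection of the families $F_\eta$ attached to
the $f_i$ in the preceding proof, with $c=0$. By Peano's theorem and (\ref{mono}), the equation $\dot x=-Ax$ has unique
forward solutions, which remain in $B(0,\eta)$ and satisfy the contraction estimate.

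The set $\{(y,r):|y|<\eta,\ f_i(y)\le r<\eta\}$ is closed in $B(0,\eta)\times{]}{-\infty},\eta{[}$.
At each of its points, $(-Ay,0)$ belongs to its contingent cone, because $Ay\in T_y$ and $df_i(y)Ay\ge0$.
By Nagumo's theorem \cite{Aub91}, a continuous field with this property has, from each point of the set,
a local solution staying in the set. By uniqueness and closedness the set is invariant, which gives
$f_i(\Phi_tx)\le f_i(x)$. For the last assertion, use indicator functions.
\cqfd

Monotonicity is also what the classical virial argument, as used in \cite{Pal95}, requires.
The next statement allows any o-minimal structure. For analytic potentials it is known, and \cite{LD26}
also covers non-strict minima and general kinetic energies, which we do not treat.

\begin{cor}
Let $U:\R^n\to\R$ be $C^1$ and definable. A critical point of $U$ that is not a local minimizer is a Lyapunov
unstable equilibrium of $\ddot q=-\nabla U(q)$.
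\end{cor}
\proof
Let the point be $0$, with $U(0)=0$. Put $F_\eta(x)=\{w:\la\nabla U(x),w\ra\le U(x)/2\}$ if $U(x)<0$, and
$F_\eta(x)=\R^n$ otherwise. Lemma \ref{arc}(b), applied to $\log(-U(x(t))/t)$, verifies the hypothesis of
Theorem \ref{transfer}, which gives $\eta$ and $A$.
Consider a motion starting at rest at a point $q_0$ with $U(q_0)<0$. Such points exist arbitrarily near $0$.
Along the motion, $U(q)\le U(q_0)$. While $|q|<\eta$, the function $G=\la\dot q,Aq\ra$ is continuous and bounded.
Since $\dot q(t)=(q(t+h)-q(t))/h+O(h)$ and $A$ is continuous and monotone, the lower right Dini derivative of $G$ is at least
$-\la\nabla U(q),Aq\ra\ge|U(q_0)|/2$. So the motion leaves $B(0,\eta)$.
\cqfd

We end by showing that definability cannot be dropped from Theorem \ref{main}, and that continuity of $A$ cannot be
improved to Lipschitz continuity.

\begin{proposition}\label{sharp}
{\rm(i)} Condition {\rm(b)} fails at the strict minimizer $0$ of the $C^\infty$ function
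$e^{-1/x^2}(2+\sin x^{-3})$.\ps
{\rm(ii)} The function $f(x,y,z)=y^2(y-|x|^{2+z})^2$ is $C^1$ near its minimizer $0$ and is definable with the
exponential. No Lipschitz operator satisfies {\rm(b)} for it.
\end{proposition}
\proof
(i) Condition (b) would make the derivative nonnegative for small $x>0$, whereas it changes sign infinitely often.

(ii) This adapts Parusi\'nski's example of a definable set with no Lipschitz stratification \cite[Example 2.9]{NV16}.
Suppose that $A=(A_1,A_2,A_3)$ is Lipschitz and satisfies (b). For $x>0$, let $g=x^{2+z}$ and $p=y(y-g)$.
There $f=p^2$ is smooth, so $\nabla f\in\del f$ by the Separation Principle, and $p\la\nabla p,A\ra\ge0$.
As $p$ changes sign across $y=0$ and $y=g$, we have $\la\nabla p,A\ra=0$ on both surfaces. That is,
\[
A_2(x,0,z)=0,\qquad\frac{A_2(x,g,z)}{g}=\frac{2+z}{x}A_1(x,g,z)+A_3(x,g,z)\log x.
\]
By the first equation and the Lipschitz property, the left side of the second is bounded.
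Letting $x\searrow0$ gives $A_1(0,0,z)=0$. Hence $A_1(x,g,z)=O(x)$, and the second equation now gives
$A_3(0,0,z)=0$ for all small $z$. This contradicts strong monotonicity on the $z$-axis.
\cqfd

The operator constructed here is not claimed to be definable, or to be a gradient. We do not know whether, in every
o-minimal structure, the operator in Theorem \ref{main} can be chosen as the gradient of a convex function.

\end{document}
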